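# An Elementary Proof of the Geometric Programming Formulation of Data-Driven Vaccine Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main result of Han, Preciado, Nowzari, and Pappas [1], which recasts the minimization of the worst-case spectral radius of a networked epidemic as a robust geometric program. The proof takes the smallest solution of a system of linear inequalities, observes that every row is tight, and passes to a limit. It uses only the definition of an eigenvalue and compactness in Euclidean space. No minimax theorem, Perron–Frobenius theorem, fixed point theorem, or continuity of the spectrum is needed. The uncertainty set need not be convex, and the network need not be strongly connected. What matters is that the rows of the contact matrix are constrained separately, and two examples show that the result can fail otherwise.

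## I. Introduction

The speed at which an epidemic dies out in a network can be bounded by the spectral radius of a nonnegative matrix, so allocating vaccines leads to a spectral optimization problem. Preciado et al. [2] solved this problem by geometric programming when the contact rates are known. Han et al. [1] considered rates that are only constrained by prior bounds and by observations. Their main result [1, Proposition 4] says that minimizing the worst-case spectral radius is equivalent to a single robust geometric program. Their argument combines the Perron–Frobenius theorem with a saddle point theorem. The concavity hypothesis of the latter is not met (Appendix A).

The result rests on a known identity for families of nonnegative matrices whose rows vary independently. For positive matrices it goes back to Bellman [3], whose eigenvalue equation can be solved by Brouwer's theorem. Blondel and Nesterov [4] and Nesterov and Protasov [5] developed the theory of these families. The identity also follows from the nonlinear Collatz–Wielandt theorem of Nussbaum [6, Theorem 3.1]; see also [7].

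The simplest earlier proof that we know is the row-exchange argument, as presented by Kozyakin [8, Lemmas 1–3]. One chooses a matrix of largest spectral radius, takes its Perron vector, and shows that improving any row against this vector would raise the spectral radius. The exchange step is brief, but it relies on three other results:

- the continuity of the spectral radius;
- the Perron–Frobenius theorem;
- a strict comparison theorem for the spectral radius, derived in [8] from Gelfand's formula.

It also requires positive or irreducible matrices, and a perturbation is needed for the general case.

Our proof dispenses with all of these. We start from the optimal value of the program and show directly that it is an eigenvalue of a matrix in the family. For a single matrix, the argument is itself a short proof of the existence part of the Perron–Frobenius theorem. A whole family takes essentially no more work.

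The two devices we use are classical. Minimizing the coordinate sum of a supersolution to make its constraints tight comes from the linear programming approach to dynamic programming [9], [10]. Normalizing solutions of $(\lambda I-M)\mathbf u=\mathbf 1$ as $\lambda$ decreases to a threshold is the resolvent approach to the Frobenius theorem, found for example in Nikaido [11]. Nonlinear resolvents have also been used in related settings [12]. Our contribution is to combine the two devices so that no spectral theory, not even a matrix inverse, is required.

Section II states the allocation problem. Section III proves the identity and applies it. Section IV shows what happens when rows are coupled, and Section V concludes.

## II. Preliminaries & Problem Definition

We write $[n]=\{1,\dots,n\}$, and $\mathbf 0$ and $\mathbf 1$ for the vectors of zeros and ones. The relations $\preceq$ and $\prec$ between vectors mean $\le$ and $<$ in every coordinate. The spectral radius $\rho(M)$ is the largest modulus of a complex eigenvalue of $M$. The model below is that of [1].

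### A. Graph-Theoretic Nomenclature

Let $\mathcal G$ be a directed graph on $[n]$. The in-neighborhood $\mathcal N_i$ consists of the nodes $j$ with an edge $j\to i$. The graph is *strongly connected* if each node can be reached from every other along directed edges. The graph of a nonnegative matrix $B=[\beta_{ij}]$ has an edge $j\to i$ exactly when $\beta_{ij}>0$.

### B. SIS Model in Directed Networks

In the susceptible-infected-susceptible (SIS) model, the infected fraction $p_i(t)\in[0,1]$ at node $i$ obeys

$$
p_i(t+1)=(1-p_i(t))\Big\{1-\prod_{j\in\mathcal N_i}[1-\beta_{ij}p_j(t)]\Big\}+(1-\delta_i)p_i(t). \tag{1}
$$

Here $\delta_i\in(0,1)$ is a recovery rate. The contact rate $\beta_{ij}$ lies in $(0,1)$ for $j\in\mathcal N_i$ and is zero otherwise. Put $\delta_i^c=1-\delta_i$ and $\mathbf d^c=(\delta_1^c,\dots,\delta_n^c)^T$. The dynamics are dominated by the linear system with matrix

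$$
M(B,\mathbf d^c)=B+\operatorname{diag}(\mathbf d^c),
$$

whose spectral radius is the quantity to be minimized.

### C. Problem Formulation

An outbreak $\mathbf p(0),\dots,\mathbf p(T)$ is generated by (1) with an unknown contact matrix $B^0$ and known natural recovery rates $\delta_i^0$. It is recorded at the sensor nodes $\mathcal V_S\subseteq[n]$. Prior knowledge places $B^0$ in the box

$$
\Delta^P=\{B:\ \underline\beta_{ij}\le\beta_{ij}\le\overline\beta_{ij}\text{ for }j\in\mathcal N_i,\ \ \beta_{ij}=0\text{ otherwise}\},
$$

whose bounds are finite and nonnegative. The matrices coherent with the outbreak form the set

$$
\Delta^D=\{B:\ \text{(1) holds with }\delta_i=\delta_i^0\text{ for all }i\in\mathcal V_S,\ 0\le t<T\}.
$$

As in [1], these are polynomial equations in the contact rates. Their coefficients $p_j(t)$ are the values taken during the outbreak. Section IV treats the alternative in which unrecorded values are further unknowns.

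For computation, [1] replaces $\Delta^D$ by a polyhedron $\widehat\Delta^D$ that involves only recorded values. It is defined by

$$
\frac1n\sum_{j\in\mathcal V_S}\beta_{ij}p_j(t)\le 1-q_i(t)^{1/n},\qquad
q_i(t)=1-\frac{p_i(t+1)-(1-\delta_i^0)p_i(t)}{1-p_i(t)}, \tag{2}
$$

for all $i\in\mathcal V_S$ and $0\le t<T$ with $p_i(t)<1$. The exact and relaxed uncertainty sets are

$$
\Delta_{\mathcal G}=\Delta^P\cap\Delta^D,\qquad \widehat\Delta_{\mathcal G}=\Delta^P\cap\widehat\Delta^D .
$$

At a control node $i\in\mathcal V_C\subseteq[n]$, one may choose $\delta_i^c\in[\underline\delta_i^c,\overline\delta_i^c]$ at cost $g_i(\delta_i^c)$. Here $0<\underline\delta_i^c<\overline\delta_i^c=1-\delta_i^0$, and $g_i$ is decreasing with $g_i(\overline\delta_i^c)=0$. All other nodes keep $\delta_i^c=1-\delta_i^0$. Given a budget $C>0$, let $\mathcal A$ be the nonempty set of such vectors $\mathbf d^c$ with $\sum_{i\in\mathcal V_C}g_i(\delta_i^c)\le C$.

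**Problem 1** (Robust allocation). *Given an uncertainty set $\Delta$, solve*

$$
\underset{\mathbf d^c\in\mathcal A}{\text{minimize}}\quad \sup_{B\in\Delta}\rho(M(B,\mathbf d^c)). \tag{3}
$$

## III. Data-Driven Resource Allocation

We first prove the matrix identity. We then state the reformulation of (3) and check that it applies to both uncertainty sets.

### A. Row-Independent Families

**Definition 2.** A set $\mathcal M$ of $n\times n$ matrices is *row-independent* if, for all $M_1,\dots,M_n\in\mathcal M$, the matrix whose $i$th row is the $i$th row of $M_i$ belongs to $\mathcal M$.

**Lemma 3.** *Let $\mathcal M$ be a nonempty, compact, row-independent set of nonnegative matrices, and let*

$$
r=\inf\{\lambda:\ \text{some }\mathbf u\succ\mathbf 0\text{ satisfies }M\mathbf u\preceq\lambda\mathbf u\text{ for all }M\in\mathcal M\}. \tag{4}
$$

*Then $r=\max_{M\in\mathcal M}\rho(M)$. More precisely:*

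*(a) $\rho(M)\le r$ for every $M\in\mathcal M$;*

*(b) there are $M^*\in\mathcal M$ and a nonzero $\mathbf x\succeq\mathbf 0$ such that $M\mathbf x\preceq M^*\mathbf x=r\mathbf x$ for all $M\in\mathcal M$.*

*Proof.* Since the matrices are nonnegative and bounded, $0\le r<\infty$.

(a) This is the standard bound. Suppose that $M\mathbf u\preceq\lambda\mathbf u$ with $\mathbf u\succ\mathbf 0$, and that $M\mathbf z=\mu\mathbf z$ with $\mathbf z\ne\mathbf 0$. Scale $\mathbf z$ so that $|z_j|\le u_j$ for all $j$, with equality at some index $i$. Then $|\mu|u_i=|(M\mathbf z)_i|\le(M\mathbf u)_i\le\lambda u_i$.

(b) Fix $\lambda>r$ and consider the system

$$
\mathbf u\succeq\mathbf 0,\qquad M\mathbf u+\mathbf 1\preceq\lambda\mathbf u\quad\text{for all }M\in\mathcal M. \tag{5}
$$

It has a solution: take a large multiple of a vector that works in (4) for a number smaller than $\lambda$. The solutions form a closed subset of the nonnegative orthant, so we may choose one with the least sum $s=\sum_i u_i$. Clearly $s>0$.

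*Every row is tight for some matrix.* If row $i$ were not, compactness would give $\eta>0$ with $(M\mathbf u)_i+1\le\lambda(u_i-\eta)$ for all $M\in\mathcal M$. Lowering $u_i$ by $\eta$ keeps it positive and increases no entry of any $M\mathbf u$. This would give a solution of (5) with a smaller sum. By row independence, we can therefore collect tight rows into one matrix $M_\lambda\in\mathcal M$. With $\mathbf x_\lambda=\mathbf u/s$, we have

$$
M_\lambda\mathbf x_\lambda+\tfrac1s\mathbf 1=\lambda\mathbf x_\lambda. \tag{6}
$$

*The term $1/s$ is small.* Since $\mathbf u/s\preceq\mathbf 1$, (5) gives $M\mathbf u\preceq(\lambda-1/s)\mathbf u$ for all $M\in\mathcal M$. It also gives $\mathbf u\succ\mathbf 0$. Hence $1/s\le\lambda-r$ by (4).

Now let $\lambda\downarrow r$ along a sequence on which $(M_\lambda,\mathbf x_\lambda)$ converges to some $(M^*,\mathbf x)$. This is possible because $\mathcal M$ and the unit simplex are compact. In the limit, (6) gives $M^*\mathbf x=r\mathbf x$, and (5) gives $M\mathbf x\preceq r\mathbf x$ for all $M\in\mathcal M$. ∎

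### B. Robust Optimal Resource Allocation

Writing (4) row by row and letting the allocation vary gives the main result.

**Proposition 4.** *Let $\Delta$ be a nonempty, compact, row-independent set of nonnegative matrices. Then (3) and the program*

$$
\begin{aligned}
\underset{\mathbf d^c,\,\mathbf u,\,\lambda}{\text{minimize}}\quad&\lambda\\
\text{subject to}\quad&\sup_{B\in\Delta}\sum_{j=1}^n\beta_{ij}\frac{u_j}{u_i}+\delta_i^c\le\lambda,\qquad i\in[n],\\
&\mathbf d^c\in\mathcal A,\qquad\mathbf u\succ\mathbf 0,\qquad\prod_{i=1}^n u_i=1
\end{aligned} \tag{7}
$$

*have equal optimal values, and every allocation that is optimal for (7) is optimal for (3).*

*Suppose in addition that some member of $\Delta$ has a strongly connected graph. Then the two problems have the same optimal allocations, and such allocations exist if the costs $g_i$ are continuous.*

*Proof.* The short deduction from Lemma 3 is given in Appendix B. ∎

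### C. Sets of Data-Coherent Networks

**Lemma 5.** *Both $\Delta_{\mathcal G}$ and $\widehat\Delta_{\mathcal G}$ are compact, row-independent sets of nonnegative matrices, and both contain $B^0$.*

*Proof.* Both are closed subsets of the box $\Delta^P$. Each defining condition, whether a prior bound, an equation (1), or an inequality (2), involves only one row of $B$. This gives row independence.

By definition $B^0\in\Delta_{\mathcal G}$. For the relaxed set, we repeat the estimate of [1]. Equation (1) and the arithmetic–geometric mean inequality give

$$
q_i(t)^{1/n}=\prod_{j=1}^n[1-\beta^0_{ij}p_j(t)]^{1/n}\le1-\frac1n\sum_{j=1}^n\beta^0_{ij}p_j(t),
$$

which implies (2). ∎

Taking $\Delta=\Delta_{\mathcal G}$, the first part of Proposition 4 is [1, Proposition 4] without its hypothesis of strong connectivity. Taking $\Delta=\widehat\Delta_{\mathcal G}$ gives the version that is solved numerically in [1]. If $\mathcal G$ is strongly connected, the second part applies to both sets, because $\mathcal G$ is the graph of $B^0$.

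**Remark 6.** Let $\Delta$ be any nonempty compact set of nonnegative matrices. Its *row hull* consists of the matrices whose $i$th row, for each $i$, is the $i$th row of some member of $\Delta$. The row hull is compact and row-independent, and substituting it for $\Delta$ does not change (7). Thus (7) always solves the robust allocation problem for the row hull, and its value is an upper bound for that of (3).

## IV. Examples

One could define coherence differently, by treating the unrecorded values $p_j(t)$ as unknowns shared by the equations (1). This changes nothing when all nodes are sensors, and it never affects $\widehat\Delta_{\mathcal G}$. In general, however, it couples the rows of the exact set. We show that the values of (3) and (7) can then differ, whether or not the unrecorded values are required to obey (1). No proof can therefore extend the equality to those definitions.

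In both examples, $\delta_i^0=1/2$, all nodes are controlled, $\underline\delta_i^c=a\in(0,1/2)$, and the budget is not binding. Both objectives are nondecreasing in $\mathbf d^c$; for (3), this follows from Lemma 3 applied to one matrix at a time. So $\mathbf d^c=a\mathbf 1$ is optimal in both problems.

### A. Hidden States That Obey the Dynamics

Take two nodes joined in both directions, with $\beta_{12},\beta_{21}\in[1/8,1/2]$. Node 1 is the only sensor, and it records

$$
p_1(0)=\tfrac12,\qquad p_1(1)=\tfrac14,\qquad p_1(2)=\tfrac{19}{128}.
$$

The first transition forces $p_2(0)=0$. Hence $p_2(1)=\beta_{21}/2$ and $p_1(2)=\frac38\beta_{12}\beta_{21}+\frac18$. The coherent matrices are those with $\beta_{12}\beta_{21}=1/16$, so (3) has value $a+1/4$. Each rate separately can equal $1/2$, so by Remark 6, (7) has value $a+1/2$.

### B. Free Hidden States

Take sensors $1,2,3$ and hidden nodes $4,5$. The edges $1\to4$, $1\to5$, and $j\to1$ for $j=2,\dots,5$ have known rate $1/2$. The edges $4\to2$ and $5\to3$ have rates $b_1,b_2\in[1/4,1/2]$. This graph is strongly connected. All sensors record zero at time 0, and then

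$$
p_1(1)=\tfrac{11}{32},\qquad p_2(1)=p_3(1)=\tfrac18 .
$$

Eliminating $p_4(0)=1/(8b_1)$ and $p_5(0)=1/(8b_2)$ leaves the condition

$$
\Big(1-\frac1{16b_1}\Big)\Big(1-\frac1{16b_2}\Big)=\frac{21}{32}.
$$

It holds at $(1/2,1/4)$ and $(1/4,1/2)$, but not at $(1/2,1/2)$. So the maximum of $b_1+b_2$ is less than 1 on the compact coherent set, and equals 1 on its row hull.

Let $\mu$ be the unique positive solution of

$$
\frac1{2\mu^2}+\frac{b_1+b_2}{4\mu^3}=1.
$$

Then $(2\mu^2,b_1,b_2,\mu,\mu)^T$ is a positive eigenvector of $B+aI$ with eigenvalue $\mu+a$. By Lemma 3(a), $\rho(B+aI)=\mu+a$. Since $\mu$ is strictly increasing in $b_1+b_2$, the value of (7) exceeds that of (3).

## V. Conclusions

The geometric programming formulation of [1] is exact because its uncertainty sets constrain each row of the contact matrix separately. Given this property, the tight rows at the smallest solution of (5) form an admissible matrix, and one limit turns that solution into a worst-case eigenvector. When the rows are coupled, the same program solves the problem for the row hull and may be strictly conservative.

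## Appendix

### A. The Saddle Point Argument

This subsection is not used in our proof. The argument in [1] exchanges a supremum over $B$ with an infimum over $\mathbf y=\log\mathbf u$ for the function

$$
\phi(\mathbf y,B)=\max_{i\in[n]}\Big\{\sum_j\beta_{ij}e^{y_j-y_i}+\delta_i^c\Big\}.
$$

The theorem invoked there requires a convex uncertainty set on which $\phi$ is concave in $B$. The set $\Delta_{\mathcal G}$ need not be convex, and concavity fails even on a box. For two nodes with $\mathbf y=\mathbf 0$ and $\mathbf d^c=a\mathbf 1$, we have $\phi=\max\{\beta_{12},\beta_{21}\}+a$, which is not concave on $[1/8,1/2]^2$. Lemma 3 shows that the exchange is nevertheless valid for row-independent sets.

### B. Proof of Proposition 4

Fix $\mathbf d^c\in\mathcal A$, and let $f(\mathbf d^c)$ be the objective of (3). The family $\mathcal M=\{M(B,\mathbf d^c):B\in\Delta\}$ satisfies the hypotheses of Lemma 3. The first $n$ constraints of (7) say that $M\mathbf u\preceq\lambda\mathbf u$ for all $M\in\mathcal M$. They are unchanged by scaling $\mathbf u$, so the condition $\prod_i u_i=1$ is no restriction. By Lemma 3, the infimum of the feasible $\lambda$ for this allocation is $r=f(\mathbf d^c)$.

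Taking the infimum over $\mathcal A$ shows that the optimal values agree. If $(\mathbf d^{c*},\mathbf u^*,\lambda^*)$ is optimal for (7), then $f(\mathbf d^{c*})\le\lambda^*=\inf_{\mathcal A}f$, so $\mathbf d^{c*}$ is optimal for (3). This proves the first part, and with it the result of [1].

For the second part, let $B\in\Delta$ have a strongly connected graph, and take $\mathbf x$ from Lemma 3(b). If $x_i=0$, then $\sum_j\beta_{ij}x_j\le rx_i=0$, so $\mathbf x$ vanishes at every in-neighbor of $i$. Strong connectivity would then force $\mathbf x=\mathbf 0$. Hence $\mathbf x\succ\mathbf 0$, and after scaling $\mathbf x$, the triple $(\mathbf d^c,\mathbf x,f(\mathbf d^c))$ is feasible for (7). Every optimal allocation for (3) therefore extends to an optimal solution of (7).

Finally, (4) gives $|f(\mathbf d)-f(\mathbf d')|\le\max_i|d_i-d_i'|$ for $\mathbf d,\mathbf d'\in\mathcal A$. If the costs are continuous, then $\mathcal A$ is compact, so $f$ attains its minimum. ∎
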